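# Polynomial-Time Selection of Predictors and Responses with a Growing Structure Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact selection of both predictors and responses in multivariate regression is studied when the dimensions $p$ and $q$ may far exceed the sample size. A variable is relevant if it has a nonzero canonical loading. Let there be at most $s$ relevant predictors and $t$ relevant responses, each of strength at least $\theta$, and $K$ nonzero canonical correlations, each at least $\lambda$. Under well-conditioned but otherwise unknown covariance matrices and bounded fourth moments, a polynomial-time method recovers both sets and $K$ once the sample size exceeds
$$\frac{s+t}{\lambda^2}+\frac{\sqrt K}{\theta}+\min\Big\{\frac{(s-K)(t-K)}{\lambda^2},\ \frac{\min(s,t)-K}{\theta}\Big\}$$
by logarithmic factors. For evenly spread loadings this is of order $st/(K\lambda^2)$, against the known requirement $st/\lambda^2$. When $\lambda\le1/4$, $\theta\le K\lambda^2/\max(s,t)$ and $p,q$ are large, lower bounds match up to logarithms. The middle term is needed by every method unless $s=t=K$. The other two are needed by low-degree polynomial tests. For weak signals, and under the partite planted clique conjecture, they are needed by every polynomial-time method. Finally, for comparable canonical correlations and $K\le\sqrt p$, responses can be selected without any predictor sparsity, from a sample that grows like $\sqrt p$ up to logarithms.

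Keywords: Canonical Correlation Analysis; Computational Lower Bound; Forward Selection; Response Selection; Structure Dimension

## 1. INTRODUCTION

Many studies record thousands of explanatory variables and thousands of outcomes on a few hundred subjects. Two selection problems then arise. One is to find the predictors that matter. The other is to find the few responses through which the predictors are related to all the others.

An, Guo and Wang [2] gave the second problem a precise form. They sought the smallest set of responses given which the remaining responses are independent of the predictors. For normal data they proved that this set, and the set of relevant predictors, are the supports of the canonical loadings. They also proved that the number of nonzero canonical correlations, called the structure dimension, is at most the size of either set. Their theory needs $(p+q)^2=o(n)$, and they closed by asking for consistent selection when the dimension is much larger than $n$.

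Work on sparse canonical correlation analysis (CCA) has answered part of this question. Write $s$ and $t$ for the two support sizes, $K$ for the structure dimension, and $\lambda$ for the smallest nonzero canonical correlation. Minimax estimation rates were found in [8]. A convex method in [9] attains such rates when $n\gtrsim st\log(p+q)/\lambda^2$, whatever the value of $K$. For $K=1$, the same paper derives the need for such a condition from the planted clique conjecture.

Exact support recovery was studied in [14], with efficient methods up to sparsity about $\sqrt n$ and evidence of hardness beyond it. There the eigengap conditions keep $K$ bounded, and the signal threshold grows with the density of the precision matrices. The guarantee in [19] needs an irrepresentability condition and coefficients of order $\sqrt{st\log(p+q)/n}$. Together these results suggest that efficient selection stops at sparsity $\sqrt n$.

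We show that this barrier depends on the structure dimension. Specifically, under bounded spectra and bounded fourth moments, a two-sided forward selection succeeds at the sample size displayed in the abstract. The product $st$ is replaced by $(s-K)(t-K)$, the product of the two slacks in the inequality of [2]. With evenly spread loadings and large $K$, the sparsity can be nearly of order $n$. We prove corresponding lower bounds at every $K$, under the restrictions in Section 2.5; the computational ones are conditional or concern low-degree tests. We also treat response selection when all $p$ predictors may be relevant.

Our gain is different from that of [20], where a stagewise method improves on $st$ for one canonical pair with decaying loadings and identity covariances. Ours comes from the rank and persists for flat loadings. Our target also differs from that of [11], where responses are classified through their regression coefficients. Several of our tools are standard: forward regression [6, 18], cross-product statistics [5, 12], median amplification [1], truncated covariance estimation [16], and regression on estimated canonical variates [2, 9]. The lower bounds use mixture arguments as in [10], the low-degree method [13, 14], and the Gaussianization of graph edges from [4, 15].

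Section 2 presents the method and the theorems. Section 3 works through examples, and Section 4 concludes. All proofs are in the Appendix.

## 2. THE FORWARD SELECTION METHODOLOGY

### 2.1. A Canonical Correlation Framework

We observe $n$ independent copies of a mean-zero pair $(X,Y)\in\mathbb R^p\times\mathbb R^q$. Subscripts such as $X_j$ and $X_A$ refer to coordinates. Fix a known constant $\kappa\ge4$ and assume the following.

(C1) All eigenvalues of $\Sigma_{xx}$ and $\Sigma_{yy}$ lie in $[1/\kappa,\kappa]$.

(C2) $E(w^\top X)^4\le\kappa^2$ and $E(w'^\top Y)^4\le\kappa^2$ for all unit vectors $w,w'$.

Let $\lambda_1\ge\cdots\ge\lambda_{K_0}>0$ be the nonzero canonical correlations and $\Lambda$ their diagonal matrix. The loading matrices $U$ and $V$ satisfy
$$\Sigma_{xy}=\Sigma_{xx}U\Lambda V^\top\Sigma_{yy},\qquad U^\top\Sigma_{xx}U=V^\top\Sigma_{yy}V=I_{K_0}.\tag{1}$$
Let $\mathcal M_T$ and $\mathcal N_T$ index the nonzero rows of $U$ and $V$. For normal data these are the predictor and response true models, by Theorem 2 of [2]. For other data we keep them as the targets, so relevance is then meant in the linear sense.

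The *strength* of a predictor is the squared norm of its row of $U\Lambda$. The strength of a response is defined likewise from $V\Lambda$. The columns of these matrices are the least squares coefficients $\mu_k^*$ and $\nu_k^*$ of [2].

For $1\le K\le\min(s,t)$, $s\le p$ and $t\le q$, let $\mathcal P(s,t,K,\lambda,\theta)$ be the class of laws that satisfy (C1), (C2) and
$$|\mathcal M_T|\le s,\qquad|\mathcal N_T|\le t,\qquad K_0=K,\qquad\lambda_K\ge\lambda,$$
and in which every relevant variable has strength at least $\theta$. No eigengap is assumed, and the covariance and precision matrices may be dense. Define
$$n_c=\frac{s+t}{\lambda^2}+\min\Big\{\frac{(s-K)(t-K)}{\lambda^2},\frac{\min(s,t)-K}{\theta}\Big\},\qquad n^*=n_c+\frac{\sqrt K}{\theta}.\tag{2}$$

### 2.2. A Partial Covariance Score

Let $u$ be the smallest odd integer not below $16\log(npq)$, and put
$$R=\lceil32\kappa^6\log n\rceil,\qquad m=\Big\lfloor\frac{n}{4u(R+1)(2R+1)}\Big\rfloor,\qquad v=\frac{8\kappa^6}{m}.$$
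Form $2R+1$ disjoint *batches*, each made of $2u(R+1)$ *blocks* of $m$ observations. At least $n/2$ observations remain, and they are held out.

Take $A\subset\{1,\ldots,p\}$ and $j\notin A$. Let $W=L^\top Y\in\mathbb R^d$, where $L$ has orthonormal columns. The partial covariance of $X_j$ and $W$ given $X_A$ is
$$c(j,A,W)=E\{W(X_j-\gamma^\top X_A)\},\qquad\gamma=\mathrm{cov}(X_A)^{-1}\mathrm{cov}(X_A,X_j).$$
We estimate it from $R+1$ blocks. With $\mathrm{ave}_i$ the average over block $i$ and $\gamma_0=0$, set
$$\gamma_i=\gamma_{i-1}+\kappa^{-1}\mathrm{ave}_i\{X_A(X_j-\gamma_{i-1}^\top X_A)\}\ \ (1\le i\le R),\qquad\hat c=\mathrm{ave}_{R+1}\{W(X_j-\gamma_R^\top X_A)\}.\tag{3}$$
One batch gives $2u$ independent copies of $\hat c$. The *score* is
$$S(j,A,W)=\Big(\operatorname*{median}_{1\le i\le u}\ \hat c_{2i-1}^\top\hat c_{2i}-22v\sqrt d\Big)_+,\tag{4}$$
with $S=0$ if $d=0$. Multiplying independent copies makes the noise grow like $\sqrt d$ rather than $d$. Scores of responses are defined by exchanging $X$ and $Y$.

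### 2.3. Two-Sided Forward Selection

A *run* is indexed by a pair $(s',t')$ from $\{1,2,4,\ldots\}$, both at most $m/(4\kappa^2R)$. Every run performs Steps 1–3. Each round uses a new batch, shared by all runs. If fewer variables remain than are to be added, all of them are added.

**Step 1 (screening).** Start with $A=B=\emptyset$. In each of $R$ rounds, give predictor $j\notin A$ the total score
$$S(j,A,Y_B)+\sum_{l\notin B}S(j,A,Y_l),$$
and score the responses symmetrically. Then add the $s'$ best predictors to $A$ and the $t'$ best responses to $B$.

**Step 2 (compression).** Let $d=|A|+|B|$, $\omega=\kappa\sqrt{dn/\log n}$ and $\delta=11\kappa\sqrt{d\log n/n}$. Let $\hat F$ be the held-out average of $X_AY_B^\top1\{\|X_A\|\|Y_B\|\le\omega\}$. Collect in $\hat U$ and $\hat V$ its left and right singular vectors with singular values above $\delta$. Put $W=\hat V^\top Y_B$.

**Step 3 (completion).** Start with $A^*=\emptyset$. In each of $R$ rounds, add to $A^*$ the $s'$ predictors with the largest $S(j,A^*,W)$. Treat the responses in the same way, using $\hat U^\top X_A$ and $t'$.

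**Step 4 (pruning).** Let $A_r^*$ and $W_r$ come from run $r$. Using the last batch, put $j$ in $\widehat{\mathcal M}$ if, for some run $r$ with $j\in A_r^*$,
$$S\big(j,(A_r^*\cup A_{r'}^*)\setminus\{j\},W_r\big)>0\quad\text{for every run }r'.$$
Define $\widehat{\mathcal N}$ symmetrically. Let $\widehat K$ be the largest number of singular values retained by any run.

The method takes time polynomial in $(n,p,q)$. It uses $\kappa$, but none of $s,t,K,\lambda,\theta$.

### 2.4. Consistency Property

**Theorem 1.** *There is a constant $C$, depending only on $\kappa$, such that if $n\ge3$ and $n\ge Cn^*(\log n)^3\log(npq)$, then every law in $\mathcal P(s,t,K,\lambda,\theta)$ satisfies*
$$P\big(\widehat{\mathcal M}=\mathcal M_T,\ \widehat{\mathcal N}=\mathcal N_T,\ \widehat K=K_0\big)\ge1-1/n.$$

The proof is in Appendix A, and its idea is as follows. Suppose that $x$ relevant predictors and $y$ relevant responses are still missing in Step 1. Up to logarithms, the noise that can hide them is $(xy+x\sqrt t+y\sqrt s)/n$. The unexplained signal is at least of order $\theta\max(x,y)$. It is also at least of order $\lambda^2(x-s+K)$, because $s-x$ predictors carry at most $s-x$ canonical pairs. At sample size $n^*$ the signal dominates until all $K$ pairs have been captured.

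### 2.5. Lower Bounds on the Sample Size

Call a selector *reliable* if it is exactly correct with probability at least $0.9$ under every normal law in the class considered. We use two notions of computational hardness.

First, say that $\mathrm H(g,\epsilon)$ holds if there are laws $\mathbb P$ and $\mathbb Q$ for the $n$ observations with the following properties. Here $\mathbb P$ is a mixture of samples from normal members of the class, and $\mathbb Q$ is the law of a normal sample.

(H1) One call to any reliable selector gives a test of $\mathbb Q$ against $\mathbb P$ whose two error probabilities sum to at most $0.35$.

(H2) Every polynomial $f$ of degree at most $g$ in the data satisfies $(E_{\mathbb P}f-E_{\mathbb Q}f)^2\le2\epsilon\,\mathrm{var}_{\mathbb Q}(f)$.

For small $\epsilon$ and polylogarithmic $g$, this is customary evidence of hardness [13]. It is not a proof of hardness for all algorithms.

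Second, we use the following weak form of the partite planted clique conjecture [3, Conjecture 2.3]. Divide the vertices of an Erdős–Rényi graph with edge probability $1/2$ into $k_0$ known parts of size $m_0$. Under the alternative, a clique is planted on one uniformly chosen vertex from each part.

(PC) If $m_0\to\infty$ and $k_0\le m_0^{1-\epsilon}$ for a fixed $\epsilon>0$, no randomized polynomial-time test eventually has error sum at most $1/2$.

As in [9, Remark 5.1], operations on real numbers and draws of normal and uniform variables have unit cost.

**Theorem 2.** *Consider $\mathcal P(s,t,K,\lambda,\theta)$ with $\lambda\le1/4$ and $\theta\le K\lambda^2/\max(s,t)$.*

*(1) If $\max(s,t)>K$ and $n\le\sqrt K/(200\theta)$, no selector is reliable.*

*(2) If $p\ge5s^2$, $q\ge5t^2$ and $\epsilon=16ng^2\log(4st)/n_c\le1/2$, then $\mathrm H(g,\epsilon)$ holds.*

*(3) Assume (PC). Let $n_c\to\infty$, with $K\lambda^2\le n_c^{-\zeta}$ and $n_c^2\le p,q\le n_c^{1/\zeta}$ for a fixed $\zeta>0$. Then no polynomial-time selector is eventually reliable with $n\le c_0n_c/(\log n_c)^2$, where $c_0>0$ is absolute.*

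The proof is in Appendix B. The restriction on $\theta$ is natural, because the strengths on either side sum to at most $\kappa K\lambda_1^2$. So it holds automatically, up to a constant, when $\lambda_1\asymp\lambda$ and the supports have sizes $s$ and $t$. In the case $s=t=K$ excluded from (1), every nonzero strength is at least $\lambda^2/\kappa$, and the term $\sqrt K/\theta$ can be dropped from Theorem 1.

### 2.6. Response Selection with Dense Predictors

The response true model remains meaningful when every predictor has a small effect. Let $\mathcal D(t,K,\lambda,\theta)$ be the class of laws satisfying (C1), (C2), $|\mathcal N_T|\le t$, $K_0=K$ and $\lambda\le\lambda_K\le\lambda_1\le\kappa\lambda$, in which every relevant response has strength at least $\theta$. Nothing is assumed about $\mathcal M_T$. Define
$$n^\circ=\frac{\sqrt K}{\theta}+\sqrt p\,\min\Big\{\frac1\theta,\ \frac{t-K+1}{\lambda^2}+\frac{K^{1/4}}{\lambda\sqrt\theta}\Big\}.$$

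**Theorem 3.** *Let $K\le\sqrt p$ and $\theta\le K\lambda^2/t$. There is a polynomial-time selector, using $(t,K,\lambda,\theta,\kappa)$, that recovers $\mathcal N_T$ with probability at least $1-1/n$ under every law in $\mathcal D(t,K,\lambda,\theta)$, provided $n\ge3$ and $n\ge Cn^\circ(\log n)^3\log(npq)$. Here $C$ depends only on $\kappa$.*

**Theorem 4.** *There are absolute constants $c_0,C_0>0$ for which the following holds. Consider selecting $\mathcal N_T$ over $\mathcal D(t,K,\lambda,\theta)$, with $\lambda\le1/4$, $\theta\le K\lambda^2/t$, $K<t$, $p\ge C_0K^2$ and $q\ge5t^2$. Put*
$$n_1^\circ=\frac{\sqrt K}{\theta}+\sqrt p\,\min\Big\{\frac1\theta,\frac{K^{1/4}}{\lambda\sqrt\theta}\Big\},\qquad n_2^\circ=\sqrt p\,\min\Big\{\frac1\theta,\frac{t-K+1}{\lambda^2}\Big\}.$$

*(1) If $n\le c_0n_1^\circ$, no selector is reliable.*

*(2) If $\epsilon=3ng^2/n_2^\circ\le1/2$, then $\mathrm H(g,\epsilon)$ holds.*

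These results are proved in Appendices C and D. Since $n^\circ\le n_1^\circ+n_2^\circ$, the bounds match up to logarithms.

## 3. WORKED EXAMPLES

The following examples are consequences of the theorems, not simulations. Logarithmic factors are omitted.

**Example 1.** Let the loadings be evenly spread, so that $\theta=K\lambda^2/\max(s,t)$. Then
$$\frac{st}{K\lambda^2}\le n^*\le\frac{4st}{K\lambda^2}.$$
For $K=1$ this is the familiar barrier. For $s=t=2K$ and fixed $\lambda$, a nearly linear number of variables can be selected in polynomial time.

**Example 2.** Let $s=t$, and allow strengths as low as $\theta=\lambda^2/s$. Then $n^*\asymp\{s\sqrt K+(s-K)^2\}/\lambda^2$. The quadratic barrier is intact at $K=s/2$. When $1\le s-K\lesssim s^{3/4}$, the requirement is $s^{3/2}/\lambda^2$, and by Theorem 2(1) unlimited computation cannot lower it.

**Example 3.** Let $K=t<s$. The equality $K_0=|\mathcal N_T|$ also holds in all the normal simulation designs of [2]. The product term vanishes and $n^*\asymp s/\lambda^2+\sqrt t/\theta$.

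**Example 4.** Fix $K<t$, $\lambda$ and $\theta$ as in Theorem 4, and let all predictors be relevant. Then about $\sqrt p$ observations are necessary and sufficient to find the response true model. So it can be found even when the relevant predictors far outnumber the observations.

## 4. CONCLUSIONS

For well-conditioned covariance matrices, the cost of selecting predictors and responses efficiently is governed by the slack in $K_0\le\min\{|\mathcal M_T|,|\mathcal N_T|\}$. A large structure dimension can remove the quadratic barrier of sparse CCA. Response selection also remains possible with $n\ll p$ when the predictors are not sparse at all.

Several limits remain. The bounds are separated by logarithmic factors, and for bounded $K$ ours has more of them than the estimation condition of [9]. The constants and the sample splitting were chosen for the proof, not for practice. For strong signals and for dense predictors, our computational lower bounds cover low-degree tests only.

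## APPENDIX

We write $\mathcal M=\mathcal M_T$, $\mathcal N=\mathcal N_T$, $a=s-K$ and $b=t-K$. For a matrix $G$, $\|G\|$ is the operator norm, $\|G\|_F$ the Frobenius norm, and $\sigma_k(G)$ the $k$th largest singular value. The rows in a set $A$ form $G_A$, and $G_j$ is row $j$ written as a column. In Appendices A and C, $\lesssim$ hides constants depending only on $\kappa$. By (1) and (C1), all $K$ singular values of each of $U$, $V$, $\Sigma_{xx}U$ and $\Sigma_{yy}V$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$.

### Appendix A. Proof of Theorem 1

**Lemma 1.** *Let $z_1,\ldots,z_{2u}$ be independent copies of $z$. Suppose $\|Ez-c\|^2\le\sigma/8$ and $\|\mathrm{cov}(z)\|_F\le\sigma+\|c\|^2/100$. Put $S=(\operatorname{median}_iz_{2i-1}^\top z_{2i}-22\sigma)_+$. With probability at least $1-e^{-u/4}$,*
$$\|c\|^2/4-44\sigma\le S\le2\|c\|^2.\tag{5}$$

Proof. Let $\bar z=Ez$ and $\Psi=\mathrm{cov}(z)$. Each product has mean $\|\bar z\|^2$ and variance $2\bar z^\top\Psi\bar z+\|\Psi\|_F^2$. Three standard deviations are therefore at most $\|\bar z\|^2/4+21\|\Psi\|_F$. Also
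$$\tfrac23\|c\|^2-\sigma/4\le\|\bar z\|^2\le\tfrac43\|c\|^2+\sigma/2.$$
By Chebyshev's inequality, each product lies in $[\|c\|^2/4-22\sigma,\ 2\|c\|^2+22\sigma]$ with probability at least $8/9$. By Hoeffding's inequality, the median misses this interval with probability at most $\exp\{-2u(7/18)^2\}\le e^{-u/4}$. ∎

**Lemma 2.** *If $m\ge2\kappa^2|A|$, the estimator (3) satisfies $\|E\hat c-c\|^2\le v/8$ and $\mathrm{cov}(\hat c)\preceq vI$. Hence Lemma 1 applies to the score (4) with $\sigma=v\sqrt d$.*

Proof. Put $T=I-\mathrm{cov}(X_A)/\kappa$, so that $0\preceq T\preceq(1-\kappa^{-2})I$. We have $\|\gamma\|^2\le\kappa\,\mathrm{var}(X_j)\le\kappa^2$ and
$$\gamma_i-\gamma=T(\gamma_{i-1}-\gamma)+\xi_i.$$
Given the past, $\xi_i$ is centered. By (C2) and Cauchy–Schwarz, its conditional covariance is at most $m^{-1}(1+\|\gamma_{i-1}\|^2)I$. In particular, $E\gamma_i=(I-T^i)\gamma$ has norm at most $\kappa$.

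Suppose $\mathrm{cov}(\gamma_{i-1})\preceq(4\kappa^4/m)I$, as is true for $i=1$. Then
$$E(1+\|\gamma_{i-1}\|^2)\le1+\kappa^2+4\kappa^4|A|/m\le4\kappa^2,$$
and so
$$\mathrm{cov}(\gamma_i)\preceq\{(1-\kappa^{-2})4\kappa^4/m+4\kappa^2/m\}I=(4\kappa^4/m)I.$$
Both bounds thus hold for all $i$.

Since $\|\mathrm{cov}(W,X_A)\|\le\kappa$, conditioning on $\gamma_R$ gives $\mathrm{cov}(\hat c)\preceq m^{-1}(4\kappa^6+4\kappa^4)I\preceq vI$. The bias is $\mathrm{cov}(W,X_A)T^R\gamma$, whose squared norm is at most $\kappa^4/n^2\le v/8$. ∎

Now let $W$ be any random vector with $\mathrm{cov}(X,W)=\Sigma_{xx}\Gamma$, where $\Gamma_j=0$ for $j\notin\mathcal M$. Let $\Sigma^A$ be the covariance of the residual of $X$ after linear regression on $X_A$. Define the unexplained signal
$$D(A)=\mathrm{tr}(\Gamma^\top\Sigma^A\Gamma).$$
It is nonincreasing in $A$. Note that $c_j:=c(j,A,W)=(\Sigma^A\Gamma)_j$.

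**Lemma 3.** *(a) $D(A)\ge\kappa^{-1}\|\Gamma_{A^c}\|_F^2$.*

*(b) Suppose nonnegative scores satisfy $\alpha\|c_j\|^2-\tau\le S_j\le2\|c_j\|^2$ for all $j\notin A$, where $\alpha,\tau\ge0$. If $J$ holds the $s'\ge|\mathcal M|$ highest scores, then*
$$D(A\cup J)\le\Big(1-\frac{\alpha}{2\kappa^2}\Big)D(A)+\tau|\mathcal M\setminus A|.$$

*(c) Suppose $\|\Gamma_j\|^2\ge\eta$ on $\mathcal M$, $D(\emptyset)\le n^3\eta$, and all scores satisfy (5) with $44\sigma\le\eta/(16\kappa^3)$. Then $R$ rounds of (b) produce a set containing $\mathcal M$. Moreover, if $A\supset\mathcal M$ and $j\in A$, the score of $j$ given $A\setminus\{j\}$ is positive exactly when $j\in\mathcal M$.*

Proof. The matrix $\Sigma^A$ vanishes outside its $A^c\times A^c$ block. That block is the inverse of a principal submatrix of $\Sigma_{xx}^{-1}$. So it, and its principal submatrices, have eigenvalues in $[1/\kappa,\kappa]$. This proves (a).

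With $I=\mathcal M\setminus A$, it also gives $\sum_{j\in I}\|c_j\|^2=\|\Sigma^A_{II}\Gamma_I\|_F^2\ge D(A)/\kappa$. The Schur complement formula yields
$$D(A)-D(A\cup J)=\mathrm{tr}\{(\Sigma^A\Gamma)_J^\top(\Sigma^A_{JJ})^{-1}(\Sigma^A\Gamma)_J\}\ge\frac1{2\kappa}\sum_{j\in J}S_j\ge\frac1{2\kappa}\sum_{j\in I}S_j.$$
The lower bound on the scores now proves (b).

For (c), part (a) gives $|\mathcal M\setminus A|\le\kappa D(A)/\eta$. Each round therefore multiplies $D$ by at most $1-1/(16\kappa^2)$. After $R$ rounds $D<\eta/\kappa$, which forces $\mathcal M\subset A$.

Finally, if $A\supset\mathcal M$, then $c(j,A\setminus\{j\},W)=\Sigma^{A\setminus\{j\}}_{jj}\Gamma_j$. This is zero for $j\notin\mathcal M$, and otherwise has squared norm at least $\eta/\kappa^2$. Apply (5). ∎

**Lemma 4.** *For $0\le x\le s$ and $0\le y\le t$, let $\Phi=\max\{\lambda^2,\lambda^2(x-a),\lambda^2(y-b),\theta x,\theta y\}$. Then $xy+x\sqrt t+y\sqrt s\le5n^*\Phi$.*

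Proof. Put $x'=\min(x,a)$, $y'=\min(y,b)$ and $h=\min\{ab/\lambda^2,\min(a,b)/\theta\}$. Both $x-x'$ and $y-y'$ are at most $\Phi/\lambda^2$, and $x'y'\le h\Phi$. Hence
$$xy\le x'y'+(s+t)\Phi/\lambda^2\le n^*\Phi.$$
Next, $x\sqrt t\le t\Phi/\lambda^2+\sqrt K\Phi/\theta+x'\sqrt b$. If $x'\le\sqrt b$, the last term is at most $b\le t\Phi/\lambda^2$. Otherwise $\sqrt b\le\min(a,b)$, and the last term is at most $h\Phi$. Thus $x\sqrt t\le2n^*\Phi$. The same bound holds for $y\sqrt s$. ∎

We now prove the theorem. By choosing $C$ large, we make both $n$ and $m/(Rn^*)$ larger than any prescribed function of $\kappa$. In particular there is a run with $s\le s'<2s$ and $t\le t'<2t$. Call it the *correct run*.

`The 1st step:` We define a good event. Every conditioning set has size at most $m/(2\kappa^2)$. The arguments of each score are determined by data independent of its batch, and at most $8n^2pq$ scores are computed. By Lemma 2, all of them satisfy (5), except with probability at most $1/(2n)$.

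For Step 2, condition on $(A,B)$ and let $F=X_AY_B^\top$. Condition (C2) gives $E\|F\|^2\le\kappa^2d^2/4$, and $E(w^\top Fw')^2\le\kappa^2$ for unit $w,w'$. By the Cauchy–Schwarz and Markov inequalities, truncation moves the mean by at most $\kappa^2d/(2\omega)$ in operator norm. Also $\|EFF^\top\|$ and $\|EF^\top F\|$ are at most $\kappa^2d$.

The centered truncated terms have norm at most $2\omega$. For the $n_0\ge n/2$ held-out observations, the matrix Bernstein inequality [17, Theorem 1.6] therefore reads
$$P(\|\hat F-E\hat F\|\ge z)\le d\exp\Big(-\frac{n_0z^2/2}{\kappa^2d+2\omega z/3}\Big).$$
At $z=10\kappa\sqrt{d\log n/n}$ this is at most $n^{-2}$. There are at most $n/2$ runs. So, except with probability $1/(2n)$, every run has
$$\|\hat F-\mathrm{cov}(X_A,Y_B)\|\le\delta.\tag{6}$$
Assume both events from now on. By (6), no run retains more than $K$ singular values.

`The 2nd step:` We analyze screening in the correct run. Let $D_x(A)$ be the unexplained signal for $W=Y$, for which $\Gamma=U\Lambda V^\top\Sigma_{yy}$. Define $D_y(B)$ symmetrically, and put $D=D_x+D_y$. Let $x=|\mathcal M\setminus A|$ and $y=|\mathcal N\setminus B|$.

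The matrix $U\Lambda$ has $K$ singular values of at least $\lambda/\sqrt\kappa$, while $(U\Lambda)_A$ has rank at most $s-x$. Lemma 3(a) and the Eckart–Young theorem give
$$D_x\ge\kappa^{-2}\|(U\Lambda)_{A^c}\|_F^2\ge\kappa^{-3}\max\{\theta x,\lambda^2(x-a)\}.\tag{7}$$
The analogous bound holds for $D_y$. Hence $D>\lambda^2/(4\kappa^3)$ implies $\Phi\le4\kappa^3D$.

Each $c_j=c(j,A,Y)$ equals $\Sigma_{yy}w$ for some $w$ supported on $\mathcal N$. Its restriction to $\mathcal N$ thus has norm at least $\|w\|/\kappa\ge\|c_j\|/\kappa^2$. By (5), the total score of $j$ lies between
$$\|c_j\|^2/(4\kappa^4)-44v(\sqrt{|B|}+y)\qquad\text{and}\qquad2\|c_j\|^2.$$
Responses outside $B\cup\mathcal N$ do not affect the lower bound, because their scores are nonnegative.

Apply Lemma 3(b) on both sides, with $|A|\le2Rs$ and $|B|\le2Rt$. By Lemma 4, the next value of $D$ is at most
$$\Big(1-\frac1{8\kappa^6}\Big)D+88v\sqrt R\,(xy+x\sqrt t+y\sqrt s)\le\Big(1-\frac1{8\kappa^6}\Big)D+440v\sqrt R\,n^*\Phi.$$
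Since $m/(Rn^*)$ is large, $D$ is multiplied by at most $1-1/(16\kappa^6)$ in every round that starts with $D>\lambda^2/(4\kappa^3)$. Initially $D\le2\kappa K\le\kappa n\lambda^2$. After $R$ rounds, therefore,
$$D\le\lambda^2/(4\kappa^3).\tag{8}$$

`The 3rd step:` We analyze compression in the correct run. Put $P=(\Sigma_{xx}U)_A$ and $Q=(\Sigma_{yy}V)_B$. By (7) for responses and (8), $\|V_{B^c}\|^2\le1/(4\kappa)$. Now
$$V_B^\top Q=I-V_{B^c}^\top(\Sigma_{yy}V)_{B^c},$$
and the subtracted matrix has norm at most $1/2$. It follows that
$$\sigma_K(Q)\ge1/(2\sqrt\kappa).\tag{9}$$
The same holds for $P$. Hence $\mathrm{cov}(X_A,Y_B)=P\Lambda Q^\top$ has $K$th singular value at least $\lambda/(4\kappa)$. This is at least $4\delta$, because $d\le2R(s+t)$ and $n^*\ge(s+t)/\lambda^2$. By (6), $\sigma_K(\hat F)\ge3\delta$, so $\widehat K=K$.

A unit vector $z$ in the span of $\hat V$ can be written as $\hat F^\top w$ with $\|w\|\le1/(3\delta)$. By (6), it lies within $1/3$ of the column space of $Q$. Thus the square matrix $Q^\top\hat V$ satisfies $\sigma_K(Q^\top\hat V)^2\ge(8/9)/(4\kappa)\ge1/(5\kappa)$.

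`The 4th step:` For $W=\hat V^\top Y_B$ we have $\Gamma=U\Lambda Q^\top\hat V$. So $\|\Gamma_j\|^2\ge\eta:=\theta/(5\kappa)$ on $\mathcal M$, and $D(\emptyset)\le\kappa K\le n^3\eta$. Since $n^*\ge\sqrt K/\theta$, Lemma 3(c) applies with $\sigma=v\sqrt K$. The set $A^*$ of the correct run therefore contains $\mathcal M$.

Every $j\in\mathcal M$ passes Step 4 when $r$ is the correct run, again by Lemma 3(c). If $j\notin\mathcal M$ and $r$ is any run, take $r'$ to be the correct run. The conditioning set then contains $\mathcal M$, so the partial covariance and the score are both zero. Thus $\widehat{\mathcal M}=\mathcal M$. The argument for responses is symmetric. ∎

### Appendix B. Proof of Theorem 2

By symmetry assume $s\ge t$. Put $\rho=\lambda^2/\theta$, so that $\rho\ge s/K\ge1$.

For $\|G\|<1$, let $N_G$ be the centered normal law with identity marginal covariances and cross-covariance $G$. Its canonical correlations are the singular values of $G$. Its strengths are the squared row and column norms of $G$. Let $L_G$ be the likelihood ratio of $n$ draws from $N_G$ against $N_0$. A Gaussian integral gives
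$$E_0(L_GL_{G'})=\det(I-G^\top G')^{-n}.\tag{10}$$

**Lemma 5.** *Let $\xi$ be uniform on $\{\pm K^{-1/2}\}^K$. If $r^2\le1/2$ and $nr^2\le\sqrt K/100$, the total variation distance between $N_0^{\otimes n}$ and $E_\xi N_{r\xi}^{\otimes n}$ is at most $0.1$.*

Proof. Let $Z=\sqrt K\xi^\top\xi'$ for an independent copy $\xi'$, and let $h=2nr^2/\sqrt K\le1/50$. By (10), the $\chi^2$ divergence is at most
$$Ee^{h|Z|}-1\le h(EZ^2)^{1/2}(Ee^{2h|Z|})^{1/2}\le h\sqrt2\,e^{h^2}<0.04.$$
The total variation distance is at most half its square root. ∎

**Lemma 6.** *There are integers $1\le k\le y\le x$ with $k\le K$, $x\le\min(a+k,k\rho)$, $y\le b+k$ and*
$$\lambda^2n_c/4\le xy/k\le\lambda^2n_c.$$
*For these integers there is an $x\times y$ matrix $H$ of rank $k$, with all nonzero singular values equal to $1$, squared row norms $k/x$, squared column norms $k/y$, and $\lambda^2\max H_{il}^2\le16\log(4st)/n_c$.*

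Proof. We have $\lambda^2n_c=s+t+b\min(a,\rho)$. The triple $(x,y,k)=(s,t,K)$ meets the size constraints, and
$$(s+t)/2\le st/K\le s+t+ab/K\le\lambda^2n_c.$$
If $b\ge1$, consider also $(\min(a,\lfloor\rho\rfloor),b,1)$ when $\rho\ge b$, and $(b,b,\lceil b/\rho\rceil)$ when $\rho<b$. This triple meets the size constraints too. Its ratio $xy/k$ lies between $b\min(a,\rho)/2$ and $b\min(a,\rho)$. Take the triple with the larger ratio.

Form an $x\times k$ matrix $F_x$ from the real orthonormal Fourier basis. Use $\lfloor k/2\rfloor$ cosine and sine pairs, with the constant vector if $k$ is odd; if $k=x$, use the whole basis. Its squared row norms are $k/x$ and its squared entries are at most $2/x$. Form $F_y$ likewise.

Put $H=F_x\,\mathrm{diag}(\pm1)F_y^\top$ with independent random signs. By Hoeffding's inequality, each $H_{il}^2$ exceeds $4k\log(4xy)/(xy)$ with probability at most $1/(2xy)$. So at least half of the sign choices work. ∎

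We use the following bound from [7, Theorem II.13]. For a $d_1\times d_2$ standard normal matrix with $d_1\ge d_2$, each of the events $\sigma_1>\sqrt{d_1}+\sqrt{d_2}+z$ and $\sigma_{d_2}<\sqrt{d_1}-\sqrt{d_2}-z$ has probability at most $e^{-z^2/2}$.

**Lemma 7.** *Let $\Theta$ be a $d_1\times d_2$ matrix, and let $R_\Theta$ be the law of $(\Theta Y+\mathcal E,Y)$ for independent standard normal $Y$ and $\mathcal E$.*

*(a) If $\|\Theta\|\le1$, then $R_\Theta$ satisfies (C1) and (C2). Its $i$th canonical correlation lies in $[\sigma_i(\Theta)/\sqrt2,\sigma_i(\Theta)]$. Its strengths are at least a quarter of the squared row and column norms of $\Theta$.*

*(b) Let $d_2\le n$, and let $Z$ be $3\sqrt n\,\Theta$ plus a standard normal matrix. From $Z$ alone one can generate, in polynomial time, data within total variation $e^{-n/2}$ of $R_\Theta^{\otimes n}$.*

Proof. (a) The marginal covariances have eigenvalues in $[1,2]$, so the fourth moments in (C2) are at most $12$. A singular value $\sigma$ of $\Theta$ gives the canonical correlation $\sigma/\sqrt{1+\sigma^2}$. The loadings are the right singular vector, and the left singular vector divided by $\sqrt{1+\sigma^2}$. The claims follow.

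(b) Draw standard normal matrices $\mathbb Y$ and $\mathbb G$ of sizes $n\times d_2$ and $n\times d_1$. Except with probability $e^{-n/2}$, we have $\|\mathbb Y\|\le3\sqrt n$. In that case put
$$\mathbb X=\mathbb YZ^\top/(3\sqrt n)+\{I-\mathbb Y\mathbb Y^\top/(9n)\}^{1/2}\mathbb G.$$
Given $\mathbb Y$, the matrix $\mathbb X-\mathbb Y\Theta^\top$ is standard normal. ∎

In the constructions below, all unmentioned coordinates are independent standard normal.

`The 1st step:` We prove (1). Let $G_\xi$ consist of $\lambda I_K$ with the extra row $\sqrt\theta\,\xi^\top$, and let $G_0$ have a zero extra row. Both laws belong to the class, and their predictor sets differ.

Put $Y'=(Y_{1:K}-\lambda X_{1:K})/\sqrt{1-\lambda^2}$. The pair $(Y',X_{K+1})$ is independent of $X_{1:K}$. Its law is $N_{r\xi}$ or $N_0$ respectively, where $r^2=\theta/(1-\lambda^2)\le2\theta$. By Lemma 5, every test has error sum at least $0.9$. A reliable selector would give error sum at most $0.2$.

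`The 2nd step:` We construct $\mathbb P$ and $\mathbb Q$ for (2) and verify (H1). Take $H$ from Lemma 6. Under both laws, include $K-k$ independent predictor–response pairs with correlation $\lambda$. Reserve a predictor pool of $x$ groups of size $x$, and a response pool of $y$ groups of size $y$.

Under $\mathbb Q$ the pools have law $N_0$. Under $\mathbb P$, choose one position uniformly in each group, and let $H_\pi$ be $H$ placed at the chosen positions $\pi$. The pools then have law $N_{\lambda H_\pi}$. Each component of $\mathbb P$ is in the class, since $x+K-k\le s$, $y+K-k\le t$ and $\lambda^2k/x\ge\theta$.

To obtain a test, permute the unpaired responses at random, run the selector, and undo the permutation. Reject $\mathbb Q$ if the selected unpaired responses form a nonempty subset of the pool. Under $\mathbb P$ this happens with probability at least $0.9$.

Under $\mathbb Q$ the permuted data are independent of the permutation. The pool holds at most a quarter of the unpaired responses. So the rejection probability is at most $1/4$, which proves (H1).

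`The 3rd step:` We verify (H2). The likelihood ratio depends only on the pools, and averaging $f$ over the other coordinates increases neither its degree nor its variance. So we may ignore those coordinates.

Under $N_G$, the means of the Hermite polynomials have generating function $\exp(w^\top Gw')$. Hence the odd Hermite components of $L_G$ vanish, and the component of degree $2d$ is homogeneous of degree $d$ in $G$. By (10), the inner product of the degree-$2d$ components of $L_G$ and $L_{G'}$ is the coefficient of $z^d$ in $\det(I-zG^\top G')^{-n}$. If $e_i$ are the eigenvalues of $G^\top G'$, this coefficient is at most $(n\sum_i|e_i|)^d$ in absolute value. Cauchy–Schwarz gives
$$(E_{\mathbb P}f-E_{\mathbb Q}f)^2\le\mathrm{var}_{\mathbb Q}(f)\sum_{d=1}^gE\Big(n\sum_i|e_i|\Big)^d,\tag{11}$$
where $G$ and $G'$ are independent draws from the prior.

Let $I$ and $J$ be the row and column groups in which the two draws agree. The nonzero $e_i$ are those of $\lambda^2H_{IJ}^\top H_{IJ}$. Therefore
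$$\sum_i|e_i|\le16|I||J|\log(4st)/n_c.$$
The counts $|I|$ and $|J|$ are independent binomial variables with mean one. Their factorial moments are at most one, so their $d$th moments are at most the $d$th Bell number, which is at most $d^d$. The sum in (11) is thus at most $\sum_{d\ge1}\epsilon^d\le2\epsilon$.

`The 4th step:` We prove (3). Since observations can be discarded, take $n=\lfloor c_0n_c/(\log n_c)^2\rfloor$. Let $k_0=2\lceil xn_c^{\zeta/4}\rceil$ and $m_0=\lceil xn_c^{\zeta/2}\rceil$. Because $x\le n_c$, these satisfy the requirements of (PC), and $n,p,q$ are polynomial in $m_0$.

Use $x$ parts of the graph as rows and another $y$ parts as columns. Lemma 6 gives $xy\le K\lambda^2n_c\le n_c^{1-\zeta}$. Hence eventually $ym_0\le n$, and both $xm_0$ and $ym_0$ are $o(\min(p,q))$.

Put $T=1+3\sqrt{\log n_c}$. For a pair of vertices in row part $i$ and column part $l$, let $\mu=6\sqrt n\lambda H_{il}$. For small $c_0$, Lemma 6 gives $|\mu|T\le1/2$. Let $\phi$ be the standard normal density, and let $\phi_\mu$ be the $N(\mu,1)$ density conditioned on $[-T,T]$. Eventually $\phi_\mu/\phi\le e^{1/2}/0.9<2$.

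Draw the corresponding entry of a matrix $Z$ from $\phi_\mu$ if the edge is present, and from $2\phi-\phi_\mu$ otherwise. Rejection sampling does this in two trials on average. Capping the number of trials, here and in the choice of $H$, costs $o(1)$ in probability.

A fair edge produces an exact $N(0,1)$ entry. The $xy$ clique edges produce $N(\mu,1)$ entries, with total variation error at most $2xye^{-(T-1)^2/2}=o(1)$. Lemma 7(b) now yields, up to $o(1)$, a sample from $R_0$ under the null and from $R_{2\lambda H_\pi}$ under the alternative.

Add the $K-k$ pairs and the remaining coordinates. By Lemma 7(a), the alternative belongs to the class. The test of the 2nd step then has error sum at most $0.35+o(1)$, contradicting (PC). ∎

### Appendix C. Proof of Theorem 3

We use Appendix A with $X$ and $Y$ exchanged, adding $t$ responses per round. The assumptions give $n^\circ\ge t$, and we may make $m/(Rn^\circ)$ as large as needed. So Lemma 2 applies to all conditioning sets. As before, a union bound shows that all scores used below satisfy (5) with probability at least $1-1/n$.

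`The 1st step:` Perform $R$ rounds with $W=X$. Here $\sigma=v\sqrt p$ and $\Gamma=V\Lambda U^\top\Sigma_{xx}$, so $\|\Gamma_l\|^2\ge\theta/\kappa$ on $\mathcal N$. If the minimum in $n^\circ$ is $1/\theta$, Lemma 3(c) and one pruning batch finish the proof.

Otherwise $n^\circ\ge\sqrt p(b+1)/\lambda^2$. Let $B$ be the current set and $y=|\mathcal N\setminus B|$. While $D>\lambda^2/(4\kappa^3)$, inequality (7) gives
$$y\le(b+1)\max(1,y-b)\le4\kappa^3(b+1)D/\lambda^2.$$
By Lemma 3(b), each such round multiplies $D$ by at most $1-1/(16\kappa^2)$. Initially $D\le\kappa K\le\kappa n\lambda^2$. So the final $B$ satisfies (8), and hence (9).

The matrix $G=\mathrm{cov}(X,Y_B)/\lambda=\Sigma_{xx}U\Lambda Q^\top/\lambda$ therefore has rank $K$. Its nonzero singular values lie in $[1/(2\kappa),\kappa^2]$. Its column space contains every $\Gamma_l$, and every partial covariance $c$ of $X$ with a response given other responses.

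`The 2nd step:` We construct a sharper score. Fix $B$, and let $\hat G$ be the average of $XY_B^\top/\lambda$ over one block. Put $w=v/\lambda^2$. For any $z$ independent of $\hat G$, conditioning on $z$ and using (C2) give
$$\mathrm{cov}(\hat G^\top z)\preceq G^\top\mathrm{cov}(z)G+wE\|z\|^2I.\tag{12}$$
The analogous bound holds for $\hat Gz$.

Let $\hat c$ be the estimator (3) with $W=X$. Using three additional blocks, form
$$z_1=\hat G_1^\top\hat c,\qquad z_2=\hat G_2z_1,\qquad z_3=\hat G_3^\top z_2.$$
The held-out observations supply these blocks. If $t\le2K$, take $z=z_1$ and $L=G$. Otherwise take $z=z_3$ and $L=GG^\top G$. In both cases $\|Ez-L^\top c\|^2\lesssim v$ and $\|L^\top c\|\asymp\|c\|$.

Put $\psi=v+w(\|c\|^2+pv)$. By Lemma 2 and (12), $\|\mathrm{cov}(z_1)\|\lesssim\psi$. If $t\le2K$, this gives $\|\mathrm{cov}(z)\|_F\lesssim\sqrt{RK}\psi$.

If $t>2K$, put $\beta=Rt\ge|B|$. Since $b+1\ge t/2$, we have $w\beta\sqrt p\le c_1$, where $c_1$ can be made arbitrarily small. Now $E\|z_1\|^2\lesssim\|c\|^2+\beta\psi$, so (12) gives
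$$\|\mathrm{cov}(z_2)\|\lesssim\psi,\qquad E\|z_2\|^2\lesssim\|c\|^2+K\psi+pw(\|c\|^2+\beta\psi).$$
A further use of (12), with $\mathrm{rank}(G)=K\le\sqrt p$, gives
$$\|\mathrm{cov}(z_3)\|_F\lesssim\sqrt K\psi+\sqrt\beta\,wE\|z_2\|^2\lesssim\sqrt K\psi+c_1\|c\|^2.$$

In both cases $\sqrt{RK}w$ is arbitrarily small. Hence Lemma 1 applies to $z$, with target $L^\top c$ and
$$\sigma=C_1\sqrt{RK}\,v(1+pv/\lambda^2),$$
where $C_1$ depends only on $\kappa$.

`The 3rd step:` The target $L^\top c$ is the partial covariance with $W=L^\top X$. For this $W$, the coefficient rows $L^\top\Gamma_l$ have squared norm $\gtrsim\theta$ on $\mathcal N$, and $D(\emptyset)\lesssim K$. In the present case
$$n^\circ\ge\sqrt K/\theta+\sqrt p\,K^{1/4}/(\lambda\sqrt\theta),$$
so $\sigma/\theta$ is arbitrarily small. By Lemma 3(c), $R$ rounds with the new score, started from the empty set and followed by one pruning batch, return exactly $\mathcal N$. ∎

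### Appendix D. Proof of Theorem 4

`The 1st step:` We prove (1), with $c_0=1/7200$. Since $n_1^\circ\ge\sqrt p$, a large $C_0$ lets us take $n=\lfloor c_0n_1^\circ\rfloor\ge\max(K+1,10)$.

Let $\Xi$ be a $p\times K$ matrix with independent $N(0,1/p)$ entries, and let $\xi$ be as in Lemma 5. Put $h=\sqrt\theta/\lambda\le1$. Compare the two priors
$$\Theta_0=2\lambda\,\Xi\,(I_K,\ 0),\qquad\Theta_1=2\lambda\,\Xi\,(I_K,\ h\xi).$$
With probability at least $0.99$, all singular values of $\Xi$ lie in $[0.9,1.1]$. Lemma 7(a) then puts both $R_{\Theta_0}$ and $R_{\Theta_1}$ in the class, with $K$ and $K+1$ relevant responses respectively. By Lemma 7(b), a reliable selector would distinguish the two laws of $Z$ with error sum at most $0.24$.

Put $\alpha=36n\lambda^2/p$ and integrate out $\Xi$. The $p$ rows of $Z$ are then independent normal vectors, given $\xi$, with covariance
$$\begin{pmatrix}(1+\alpha)I&0\\0&1\end{pmatrix}\qquad\text{or}\qquad\begin{pmatrix}(1+\alpha)I&\alpha h\xi\\\alpha h\xi^\top&1+\alpha h^2\end{pmatrix}.$$
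Because $n_1^\circ\le2\sqrt p/\theta$, we have $\sqrt p\,\alpha h^2\le0.01$. Changing the last diagonal entry of the first matrix to $1+\alpha h^2$ costs at most $p\alpha^2h^4/4$ in Kullback–Leibler divergence. So it costs at most $0.01$ in total variation.

After this change and a rescaling, the rows have law $N_0$ or $N_{r\xi}$, where
$$pr^2\le p\alpha h^2\min(1,\alpha)=\min\{36n\theta,\ 36^2n^2\lambda^2\theta/p\}.$$
Either $n\le2c_0\sqrt K/\theta$ or $n\le2c_0\sqrt p\,K^{1/4}/(\lambda\sqrt\theta)$. In both cases $pr^2\le\sqrt K/100$. By Lemma 5 with $p$ draws, the original two laws of $Z$ are within $0.11$ in total variation. This contradicts the error sum $0.24$.

`The 2nd step:` We prove (2). Use the construction of Appendix B with $K-1$ pairs, and a response pool of $y=\min(b+1,\lfloor\lambda^2/\theta\rfloor)$ groups of size $y$. The predictor pool consists of the remaining $p'=p-K+1\ge p/2$ predictors.

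Under $\mathbb P$, give the pools the cross-covariance $\lambda\xi\nu^\top$. Here $\xi$ is uniform on $\{\pm p'^{-1/2}\}^{p'}$. The vector $\nu$ equals $y^{-1/2}$ at one uniformly chosen position in each group, and zero elsewhere. Every component belongs to the class, and (H1) follows as before.

For two independent draws, the only eigenvalue in (11) that can be nonzero is $\lambda^2(\xi^\top\xi')|J|/y$. Khintchine's inequality gives $E|\xi^\top\xi'|^d\le(d/p')^{d/2}$, and again $E|J|^d\le d^d$. The $d$th term of (11) is therefore at most
$$\Big(\frac{n\lambda^2g^2}{y\sqrt{p'}}\Big)^d\le\epsilon^d.$$
This proves (H2). ∎
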